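# A sharp, computable threshold on the pointwise error of neural network approximations of linear MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani and Goulart certify a ReLU approximation of a linear model predictive control (MPC) law in two steps. They compute the maximum and the Lipschitz constant of the error by mixed-integer linear programs (MILPs), and compare these values with sufficient thresholds. We strengthen both steps.

First, we compute both quantities exactly for every strictly convex MPC problem and every ReLU network, with no constraint qualification and no general position assumption. This holds in all polyhedral norms and, for rational data, in the Euclidean norm.

Second, we determine the best possible threshold for errors bounded pointwise by a multiple of a piecewise-affine weight vanishing only at the origin. Here the MPC law must be exponentially stabilizing, with constraints inactive at the origin. Every network below the threshold is exponentially stabilizing. At every level above it, some network violates the state constraints, creates a nonzero periodic orbit, or destabilizes the origin. For rational polyhedral data and $n$ states, MILPs over $O(\varepsilon^{-2n})$ time steps compute the threshold to accuracy $\varepsilon$. When the weight is part of the input, approximating the threshold within any constant factor is PSPACE-hard.

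## I. Introduction

Model predictive control of a constrained linear system solves a quadratic program (QP) at each sampling instant. The resulting feedback is piecewise-affine (PWA) and can be tabulated offline [2], but the table is often too large to store. A network of rectified linear units (ReLUs) trained on samples of the feedback is a cheaper substitute. Its use raises two questions: how large is the approximation error, and how large may it be?

### A. Related works

Fabiani and Goulart [1, Th. VI.1] showed that the maximum and the Lipschitz constant of the error are optimal values of MILPs. Their theorem covers the 1- and ∞-norms. It assumes the linear independence constraint qualification (LICQ) for the QP and, following [3], general position of the network. The approach was extended to polytopic systems [4] and maxout networks [5]. For a network alone, [6] gives mixed-integer quadratically constrained upper and lower bounds that agree in general position, and [7], [8] give branch-and-bound algorithms. For a QP alone, computing the Lipschitz constant is APX-hard [9].

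On the second question, [1, Th. III.4] gives sufficient thresholds for exponential stability, and the conclusion of [1] asks for less conservative conditions on computable properties of the error. Li and You [10] sharpen the Lyapunov analysis and treat state-dependent error bounds. Recent work on nonlinear MPC includes [13], [14]. These conditions are sufficient only. One can also analyze the closed loop of one particular network, by Lyapunov [11] or reachability [12] computations. Asymptotic stability itself is undecidable, both for ReLU controllers [15] and, globally, for linear MPC [16]. To our knowledge, the largest tolerable error was not known to be computable.

Several of our ideas have precedents. Perturbations can restore decidability, often at PSPACE cost [17], [18]. Controllability turns approximate trajectories into exact ones [19], [20]. Periodic products determine the joint spectral radius [21], and linearization determines local time-varying stability radii in discrete time [22]. In our problem the perturbation enters only through the input, vanishes at the origin, obeys hard constraints and must be realized by a static network. The plant need not be controllable.

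### B. Summary of contributions

- For an exponentially stabilizing MPC law with constraints inactive at the origin, we characterize the sharp threshold on the weighted pointwise error by a finite-horizon test. We bound the horizon needed, which makes the threshold computable for rational polyhedral data (Theorem III.5).
- We prove that approximating this threshold is PSPACE-hard when the weight is part of the input (Proposition III.6).
- We remove LICQ and general position from [1, Th. VI.1]. We extend that theorem to all polyhedral norms and, for rational data, to the Euclidean norm (Theorem V.1).

### C. Paper organization

We formulate the problem in §II and state the stability results in §III. The mixed-integer tools of §IV lead to the computation of the error in §V. In §VI we discuss the use of the results and give an example. The Appendix proves the statements of §III.

### Notation

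We write $|\cdot|$ for a fixed norm on $\mathbb R^m$ and $\|\cdot\|$ for the ∞-norm on $\mathbb R^n$. Other state norms are allowed in §V. A polytope is a bounded polyhedron. A PWA map is continuous and has finitely many polyhedral pieces. The Lipschitz constant of $f$ on $\mathcal D$ is $\mathcal L(f,\mathcal D)$.

## II. The approximation problem

Consider the plant
$$x^+=Ax+Bu,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$
The MPC input $u_{\rm MPC}(x)$ consists of the first $m$ entries of the minimizer of
$$\min_v\ \tfrac12v^\top Hv+v^\top Dx\quad\text{s.t.}\quad Gv\le d+Sx, \tag{2}$$
a QP with $p$ constraints.

**Standing Assumption II.1.** $H\succ0$, and (2) is feasible on a polytope $\mathcal X$ with the origin in its interior. □

Then $u_{\rm MPC}$ is PWA on $\mathcal X$ [2]. A *network* is a feedforward ReLU network $u_{\rm NN}$ of any size, and its error is $e:=u_{\rm NN}-u_{\rm MPC}$. Every PWA map on $\mathcal X$ is the restriction of a network, because each component is a maximum of minima of affine functions [27].

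The designer chooses three objects:

- a compact convex set of initial states $\mathcal X_0\subseteq\mathcal X$, with the origin in its interior;
- a polyhedron $\mathcal Z\subseteq\mathcal X\times\mathbb R^m$ of permitted state-input pairs, which has the origin in its interior and contains the graph of $u_{\rm MPC}$;
- a PWA *weight* $\omega:\mathcal X\to[0,1]$ that vanishes exactly at the origin.

The setting of [1] corresponds to $\mathcal Z=\mathcal X\times\mathbb R^m$. A multiple of $\|x\|$ is the simplest weight. Every weight is positively homogeneous near the origin, so $\omega(x)\ge\underline\omega\|x\|$ on $\mathcal X$ for some $\underline\omega>0$.

For $\kappa\ge0$, let
$$\mathcal A_\kappa:=\{(x,u)\in\mathcal Z:\ |u-u_{\rm MPC}(x)|\le\kappa\,\omega(x)\}.$$
A network is *$\kappa$-accurate* if its graph over $\mathcal X$ lies in $\mathcal A_\kappa$. Equivalently, its graph lies in $\mathcal Z$, $e(0)=0$, and
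$$\kappa(e):=\sup_{x\in\mathcal X\setminus\{0\}}\frac{|e(x)|}{\omega(x)}\le\kappa .$$
The condition $e(0)=0$ is also used in [1]. It makes $\kappa(e)$ finite.

A network is *reliable* if all closed-loop trajectories from $\mathcal X_0$ stay in $\mathcal X$ and satisfy $\|x_t\|\le c\lambda^t\|x_0\|$ for some $c>0$ and $\lambda\in(0,1)$ independent of $x_0$. The best threshold that any theorem can place on $\kappa(e)$ is therefore
$$\kappa^\star:=\sup\{\kappa\ge0:\ \text{every }\kappa\text{-accurate network is reliable}\}.$$
This definition involves networks of all sizes and trajectories of infinite length. We will reduce it to a finite computation.

## III. Sharp stability analysis of neural network controllers

The following assumption is used here, in §VI and in the Appendix. It is not needed in §IV–V.

**Standing Assumption III.1.** $B\ne0$ and $d>0$. Under $u_{\rm MPC}$, the set $\mathcal X$ is invariant and the origin is exponentially stable on $\mathcal X$. □

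Near the origin we then have $u_{\rm MPC}(x)=Kx$, and $\bar A:=A+BK$ is Schur stable.

The kernel of $[A-I\ \ B]$ has dimension at least $m$. Its elements of the form $(0,u)$ span a space of dimension $m-\operatorname{rank}B<m$. Hence (1) has an equilibrium pair $(x_{\rm e},u_{\rm e})$ with $x_{\rm e}\neq0$. We scale it so that it lies in $\mathcal Z$ with $x_{\rm e}\in\mathcal X_0$, and set
$$\bar\kappa:=|u_{\rm e}-u_{\rm MPC}(x_{\rm e})|/\omega(x_{\rm e}).$$
Let $\bar r:=\max_{x\in\mathcal X}\|x\|$. Fix $\rho\in(0,\frac12]$ such that $\|x\|\le\rho\bar r$ implies $x\in\mathcal X_0$.

**Definition III.2.** A *$\kappa$-path of length $k$* is a sequence $z_t=(x_t,u_t)\in\mathcal A_\kappa$, $t=0,\dots,k$, that obeys (1) and has $x_0\in\mathcal X_0$. It *escapes* if $Ax_k+Bu_k\notin\mathcal X$. It *stalls* if $\|x_t\|>\rho\|x_0\|$ for all $t\le k$. For $k\ge1$, the test $\mathsf T(\kappa,k)$ *holds* if no $\kappa$-path of length less than $k$ escapes and no $\kappa$-path of length $k$ stalls. □

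The test does not involve a network. Passing it at any horizon is a certificate.

**Lemma III.3.** If $\mathsf T(\kappa,k)$ holds, then every $\kappa$-accurate network is reliable, with $\lambda=\rho^{1/k}$ and a common constant $c$. The same holds for every time-varying controller whose state-input pairs lie in $\mathcal A_\kappa$. □

The main step is a quantitative converse. We say that a network *fails* if its closed loop has one of the following:

- a trajectory from $\mathcal X_0$ that leaves $\mathcal X$;
- a trajectory from $\mathcal X_0$ that converges to a nonzero periodic orbit, possibly an equilibrium;
- a Lyapunov unstable origin.

A network that fails is not reliable.

**Lemma III.4.** There is a constant $C$ such that the following holds for all $\kappa\in[0,\bar\kappa]$ and $\varepsilon\in(0,1]$. If $\mathsf T(\kappa,k)$ is violated for some $k\ge C\varepsilon^{-2n}$, then some $(\kappa+\varepsilon)$-accurate network fails. □

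The constant $C$ depends on the problem data, including $n$. The two lemmas yield our stability theorem.

**Theorem III.5.** Under Standing Assumptions II.1 and III.1,
$$\kappa^\star=\sup\{\kappa\ge0:\ \mathsf T(\kappa,k)\text{ holds for some }k\}\le\bar\kappa .$$
Moreover:

1. If $\kappa+\varepsilon<\kappa^\star$ with $\kappa\ge0$ and $\varepsilon\in(0,1]$, then $\mathsf T(\kappa,k)$ holds for all $k\ge C\varepsilon^{-2n}$.
2. For every $\kappa>\kappa^\star$, some $\kappa$-accurate network fails.
3. Suppose that $\mathcal X_0$ is a polytope, $|\cdot|$ is polyhedral and all data are rational. Then $C$ is computable, and $O(\log(2/\varepsilon))$ tests with $k=\lceil C\varepsilon^{-2n}\rceil$ locate $\kappa^\star$ in an interval of length $2\varepsilon$. Each test is decided by $O(k)$ MILPs with $O(k)$ binary variables each.
4. If $Ax+Bu\in\mathcal X$ for all $(x,u)\in\mathcal Z$, then $\kappa^\star>0$, even for $\mathcal X_0=\mathcal X$. □

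In particular, static ReLU networks have the same threshold as arbitrary time-varying errors. The horizon bound is exponential in $n$, and the next result shows that sharpness is inherently expensive.

**Proposition III.6.** Let the problem data be the input, with $\omega$ given by a ReLU network. For every fixed integer $\Gamma>1$, it is PSPACE-hard to distinguish $\kappa^\star\le1$ from $\kappa^\star\ge\Gamma$. □

MILP feasibility is in NP. Unless NP = PSPACE, no MILP constructed in polynomial time can therefore have a value within a constant factor of $\kappa^\star$ on all instances.

**Remark III.7.** The threshold is sharp among conditions that bound the error pointwise by a multiple of $\omega$. A particular network with $\kappa(e)>\kappa^\star$ may still be reliable, and we do not restrict the size of the failing network. □

## IV. Mixed-integer background

### A. Complementarity models

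A *complementarity system of order $q$* is a finite system of linear equations and weak inequalities, together with $q$ conditions $0\le a_i\perp b_i\ge0$ on pairs of its variables. It is a *model* of a map if its solution set projects onto the graph of that map. The following models are standard; see also [11].

- The law $u_{\rm MPC}$ has the model
$$Hv+Dx+G^\top a=0,\qquad b=d+Sx-Gv,\qquad 0\le a\perp b\ge0,$$
of order $p$. These conditions characterize the minimizer without LICQ, since the constraints of (2) are linear.
- A neuron with input $w$ and output $a$ has the model $a-b=w$, $0\le a\perp b\ge0$. A network with $N$ hidden neurons thus has a model of order $N$.
- A polyhedral norm can be written as $\min_{t,w}\{t: Fy+F'w\le tf\}$. The optimality conditions of this linear program form a model whose order is the number of inequalities. For the 1- and ∞-norms on $\mathbb R^m$, at most $2m+1$ are needed.

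We assume that $\omega$ is given by a model of order $q_\omega$, for instance by a network.

To *scale* a system is to multiply all its constant terms by a new variable $\tau$, as in [23]. For $\tau>0$, the solutions of the scaled system are exactly $\tau$ times those of the original one.

### B. Reduction to MILPs

Part (i) of the next lemma is a standard vertex bound. Part (ii) adapts a normalization from [24].

**Lemma IV.1.** Consider a complementarity system of order $q$ in $\nu$ variables, and the constraints
$$0\le a\le M\sigma,\qquad 0\le b\le M(\mathbf 1-\sigma),\qquad\sigma\in\{0,1\}^q. \tag{3}$$

(i) If a linear objective has a finite supremum over the solutions, then for large $M$ this supremum is the value of the MILP in which (3) replaces complementarity. For integer data bounded by $\Delta\ge1$, the choice $M=(\nu\Delta)^\nu$ suffices.

(ii) Whether some solution satisfies finitely many strict inequalities $c_j^\top\xi>\gamma_j$ is decided by an MILP with $q$ binary variables and $M=1$. □

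*Proof.* (i) Each pattern $\sigma$ defines a polyhedron $\mathcal P_\sigma$ of solutions, on which $a_i=0$ if $\sigma_i=0$ and $b_i=0$ otherwise. These polyhedra cover the solution set. The supremum is attained on a minimal face of one of them. Such a face is the solution set of a subsystem of equations. By Cramer's rule it contains a point with entries bounded by $\nu!\,\Delta^\nu$ when the data are integers.

(ii) Scale the system and impose (3) with $M=1$. Maximize $t$ subject to $0\le t\le\tau\le1$ and $c_j^\top\xi-\tau\gamma_j\ge t$ for all $j$. A feasible point with $t>0$, divided by $\tau$, is a solution of the required kind. Conversely, such a solution multiplied by a small $\tau>0$ is feasible with some $t>0$. ■

## V. Quantifying the approximation error without nondegeneracy assumptions

The method of [1] reads a gain matrix from a binary pattern. A degenerate pattern can give a wrong matrix: for $x=\max(x,0)-\max(-x,0)$, activating both neurons at the origin gives slope 2 [3], [6]. LICQ is also a real restriction. If it holds at a state, then (2) is feasible at all nearby states, so LICQ fails on the entire boundary of the feasible set.

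We avoid gain matrices and compare two actual solutions that share a pattern.

**Theorem V.1.** Let Standing Assumption II.1 hold. Let $u_{\rm NN}$ be any network with $N$ hidden neurons, and let $\mathcal D\subseteq\mathcal X$ be any polytope with more than one point. Put $\bar e:=\max_{x\in\mathcal D}|e(x)|$.

1. Let both norms be polyhedral, with $|\cdot|$ described by $q$ inequalities. Then $\bar e$ and $\mathcal L(e,\mathcal D)$ are each the value of one MILP with $p+N+q$ binary variables and at most two copies of the QP and the network. If $e(0)=0$, the same holds for $\kappa(e)$, with $q_\omega$ further binary variables.
2. In the setting of part 1, whether any one of these quantities exceeds a given number is decided by an MILP with the same number of binary variables and $M=1$ in (3).
3. Let both norms be Euclidean and the data rational. Then $\bar e$ and $\mathcal L(e,\mathcal D)$ are each recovered exactly, as algebraic numbers, in polynomial time from the value of one MILP of polynomial size. □

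*Proof.* 1) By §IV-A, the map $x\mapsto y=e(x)$ on $\mathcal D$ has a model of order $p+N$. Appending the model of $|y|$ and applying Lemma IV.1(i) gives $\bar e$.

For the Lipschitz constant, take two copies of the model of $e$, marked by superscripts and scaled by the same $\tau$. Consider
$$\sup\ |y^1-y^2|\quad\text{s.t.}\quad\tau\ge1,\quad\|x^1-x^2\|\le1,\quad(a^1+a^2)\perp(b^1+b^2). \tag{4}$$
The vectors $a^1,a^2,b^1,b^2$ are nonnegative. The last condition therefore says that both copies are complementary with a common pattern, and it replaces their separate complementarity conditions. The norm constraint is linear after adding auxiliary variables. With the model of the objective, the order is $p+N+q$.

At a feasible point, the objective equals $\tau|e(x^1/\tau)-e(x^2/\tau)|$. This is at most $\mathcal L(e,\mathcal D)$, which is finite because $e$ is PWA.

Conversely, take $x\neq x'$ in $\mathcal D$. The polyhedra $\mathcal P_\sigma$ of the unscaled model project onto closed convex sets $\mathcal D_\sigma$ that cover $\mathcal D$. Hence $[x,x']$ splits into finitely many nondegenerate segments, each contained in one $\mathcal D_\sigma$. By the triangle inequality, one of them has a difference quotient of at least $|e(x)-e(x')|/\|x-x'\|$.

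Lift the endpoints of this segment to $\mathcal P_\sigma$. Moving one lifted point towards the other keeps it in $\mathcal P_\sigma$ and preserves the quotient. We may thus assume that the two states are at distance $\delta\in(0,1]$. Multiplying both points by $\tau=1/\delta$ gives a feasible point of (4) whose objective is that quotient. So (4) has value $\mathcal L(e,\mathcal D)$, and Lemma IV.1(i) applies.

For $\kappa(e)$, scale a joint model of $x\mapsto(y,w)=(e(x),\omega(x))$ on $\mathcal X$. Maximize $|y|$ subject to $\tau\ge1$ and $w\le1$. Every feasible point has $|y|\le\kappa(e)w\le\kappa(e)$. For a state $x\ne0$, the choice $\tau=1/\omega(x)\ge1$ gives the value $|e(x)|/\omega(x)$. So the supremum is $\kappa(e)$.

2) Let $\gamma\ge0$ be the given number. Apply Lemma IV.1(ii) to the unscaled systems. For $\bar e$ use the inequality $|y|>\gamma$, and for $\kappa(e)$ use $|y|>\gamma w$. For the Lipschitz constant use two copies with a common pattern, with $|y^1-y^2|>\gamma t'$ and $t'\ge\|x^1-x^2\|$. The segment argument shows that pairs with a common pattern suffice.

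3) We use the polyhedral approximation of Ben-Tal and Nemirovski [25] with rational rotations; see also [26]. The angles $\varphi_j=2\arctan2^{-j}$ have rational sines and cosines of $O(j)$ bits. For $(y_1,y_2,t)$ and $j=1,\dots,J$, impose
$$\begin{gathered}\alpha_0\ge|y_1|,\quad\beta_0\ge|y_2|,\quad\alpha_J\le t,\quad\beta_J\le2^{1-J}t,\\ \alpha_j=\alpha_{j-1}\cos\varphi_j+\beta_{j-1}\sin\varphi_j,\qquad\beta_j\ge|\beta_{j-1}\cos\varphi_j-\alpha_{j-1}\sin\varphi_j|.\end{gathered}$$
The vectors $(\alpha_j,\beta_j)$ are nonnegative and have nondecreasing length. Hence $\|(y_1,y_2)\|_2\le(1+4^{1-J})^{1/2}t$.

Conversely, take equality in the lower bounds on $\alpha_0$ and on all $\beta_j$. Since $\varphi_0=\pi/2$ and $\varphi_{j-1}\le2\varphi_j$, the polar angle of $(\alpha_j,\beta_j)$ lies in $[0,\varphi_j]$. As $\varphi_J\le2^{1-J}$, every $t\ge\|(y_1,y_2)\|_2$ is feasible.

For $y\in\mathbb R^l$, impose this system on $(t_{i-1},y_i,t_i)$ for $i=1,\dots,l$, with $t_0=0$. The least feasible $t_l$ is a polyhedral norm of $y$, described by $O(lJ)$ inequalities. It lies between $(1+4^{1-J})^{-l/2}\|y\|_2$ and $\|y\|_2$. Part 1 then gives the Euclidean quantities within a factor $(1+4^{1-J})^{(n+m)/2}$, from MILPs of size polynomial in $J$ and the data.

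It remains to round. The projection of $\mathcal P_\sigma$ on $(x,y)$ is the graph of $e$ over $\mathcal D_\sigma$. It is a polytope, so $e$ is affine on $\mathcal D_\sigma$. Its vertices have polynomial bit size, because a rational polyhedron is generated by points and rays of polynomial bit size [28, Th. 10.2]. Thus $\bar e^2$ is a rational number of polynomial bit size.

By the segment argument, $\mathcal L(e,\mathcal D)=\mathcal L(e,\mathcal D_\sigma)$ for some $\mathcal D_\sigma$ with more than one point. Choose differences of vertices whose state parts form a basis $X$ of the direction space of $\mathcal D_\sigma$, and let $Y$ collect their output parts. Then $\mathcal L(e,\mathcal D)$ is a root of $\det(Y^\top Y-\lambda^2X^\top X)$. This nonzero polynomial has degree at most $2n$ and coefficients of polynomial bit size.

An algebraic number of degree at most $l$ and height at most $h$ is recovered in polynomial time from an approximation with $O(l^2+l\log h)$ bits [29]. A polynomially large $J$ therefore suffices. ■

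## VI. Discussion

### A. Using the certificates

One first finds a level $\kappa_0$ at which the test holds. Any horizon is valid here; the long horizon of Theorem III.5 is needed only to guarantee that $\kappa_0$ is nearly optimal. This step is done once for a given MPC design.

For each trained network, one subtracts $u_{\rm NN}(0)$ from the output bias. One then checks $\kappa(e)\le\kappa_0$ by Theorem V.1, and each inequality of $\mathcal Z$ by Lemma IV.1(ii).

A polytopic input constraint $u\in\mathcal U$ is included through $\mathcal Z=\mathcal X\times\mathcal U$. Adding the condition $Ax+Bu\in\mathcal X$ to $\mathcal Z$ gives a positive threshold on all of $\mathcal X$. The guarantee in [1] concerns a sublevel set $\Omega_c$ of the MPC cost.

### B. Comparison with the earlier thresholds

The hypotheses of [1, Th. III.4] include $\bar e<\zeta$ and $\mathcal L(e,\mathcal X_\infty)<\vartheta$ in an $\alpha$-norm, where $\mathcal X_\infty$ is a polytope on which the MPC law is linear. The proof uses these two hypotheses only through pointwise bounds. For $\alpha\in\{1,\infty\}$, a network that meets them satisfies
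$$|e(x)|\le\min\{\zeta',\ \vartheta'\|x\|_\alpha+\mu\operatorname{dist}_\alpha(x,\mathcal X_\infty)\}$$
for some $\zeta'\in(0,\zeta)$, $\vartheta'\in(0,\vartheta)$ and large $\mu$. The right-hand side is $\zeta'$ times a weight. The argument of [1] thus gives a lower bound on $\kappa^\star$ for this weight and $\mathcal X_0=\Omega_c$.

The loss can be arbitrarily large. For $\beta\ge1$, let
$$A=\begin{bmatrix}0&2\beta\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad\mathcal X=[-3\beta,3\beta]\times[-1,1],\quad\mathcal U=[-\beta,\beta].$$
Take horizon one, identity stage weights and the Riccati terminal weight $\operatorname{diag}(1,1+2\beta^2)$. Then $u_{\rm MPC}(x)=-\beta x^{(2)}$, where superscripts denote coordinates. Let $\mathcal Z=\mathcal X\times\mathbb R$ and $\mathcal X_0=[-2\beta,2\beta]\times[-1,1]\supseteq\Omega_c$.

Suppose that $|e(x)|\le b\|x\|$ with $b<1$. After one step from $\mathcal X_0$, the state lies in $\mathcal X$ and has $x^{(2)}=0$. It then contracts by the factor $b$ at every step. On the other hand, $e(x)=x^{(1)}$ creates nonzero equilibria. The sharp threshold therefore corresponds to $b=1$.

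The threshold in [1] is $\vartheta=-\lambda\ln\lambda/(s'\varsigma)$, where $\|\bar A^t\|_2\le\varsigma\lambda^t$ and, in this example, $s'\ge1$. Since $\varsigma\lambda\ge\beta$, we obtain $\vartheta\le-\lambda^2\ln\lambda/\beta<1/(5\beta)$.

## VII. Conclusion and outlook

For strictly convex linear MPC, the error of a ReLU approximation can be measured exactly without nondegeneracy assumptions. Under Standing Assumption III.1 and for rational polyhedral data, the largest tolerable weighted error can also be computed to any accuracy.

The horizon bound and the Euclidean rounding are worst-case results, and we have not tested them numerically. We do not know the best exponent in the horizon bound. We also leave open whether the sharp threshold is computable when the error is constrained by a two-point Lipschitz bound.

## Appendix: Proofs of §III

### A. Constants and auxiliary lemmas

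For $z=(x,u)$, put $\|z\|:=\max\{\|x\|,|u|\}$. Let $\ell:=\mathcal L(u_{\rm MPC},\mathcal X)+\bar\kappa\,\mathcal L(\omega,\mathcal X)$, so that $|u|\le\ell\|x\|$ on $\mathcal A_{\bar\kappa}$. Fix $g\ge\max\{2,\ell,\|A\|+\ell\|B\|\}$. Then
$$\|z\|\le g\|x\|,\qquad\|Ax+Bu\|\le g\|x\|\qquad\text{on }\mathcal A_{\bar\kappa}. \tag{5}$$
We also fix the following constants.

- A radius $r\in(0,\bar r]$ such that $\|z\|\le r$ implies $z\in\mathcal Z$, and such that on $\{\|x\|\le r\}$ we have $u_{\rm MPC}(x)=Kx$ and $\omega$ agrees with a positively homogeneous function $\omega_0$.
- Constants $c_0>0$ and $\lambda_0\in(0,1)$ with $\|(\bar A^tx,K\bar A^tx)\|\le c_0\lambda_0^t\|x\|$.
- A constant $c_1$ such that every $w$ in the reachable subspace $\mathcal R$ of (1) is reached from the origin in $n$ steps, through pairs of norm at most $c_1\|w\|$.

Given $\varepsilon\in(0,1]$, set
$$\eta:=\min\Big\{\frac14,\frac{\underline\omega\,\varepsilon}{2(1+g)^2}\Big\},\qquad\delta:=\frac{\eta\,r}{\bar r\,(2+5c_1g^n)}.$$
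Let $t_0\ge1$ be the least integer with $c_0\lambda_0^{t_0}\le\delta\rho$. Define
$$N_1:=2n\lceil2/\delta\rceil^{n-1},\qquad\Lambda:=g^{t_0+nN_1+1},\qquad N_2:=\Big\lceil\frac{\ln(\Lambda\bar r/(r\rho))}{\ln(1+\delta)}\Big\rceil .$$
We have $1/\delta=O(1/\varepsilon)$, $t_0=O(1/\delta)$ and $N_2=O((t_0+N_1)/\delta)$. Hence there is a constant $C$, independent of $\varepsilon$, with
$$t_0+nN_1N_2\le C\varepsilon^{-2n}. \tag{6}$$

**Lemma A.1 (Extension).** Let $f$ be defined on a finite union of polytopes in $\mathcal X$ and affine on each of them. If the graph of $f$ lies in $\mathcal A_\kappa$, then $f$ extends to a $\kappa$-accurate network. □

*Proof.* Cut $\mathcal X$ by all hyperplanes defining these polytopes and the pieces of $u_{\rm MPC}$ and $\omega$, and take the barycentric subdivision. Each given polytope is now a union of simplices, and $u_{\rm MPC}$ and $\omega$ are affine on every simplex.

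At each vertex use the value of $f$ if it is defined, and that of $u_{\rm MPC}$ otherwise. Affine interpolation gives a PWA extension of $f$. The part of $\mathcal A_\kappa$ above a simplex is convex, so the graph of the extension lies in $\mathcal A_\kappa$. By §II, it is the restriction of a network. ■

**Lemma A.2 (Perturbation).** Let $\kappa\le\bar\kappa$, $z=(x,u)\in\mathcal A_\kappa$ and $\|w\|\le\eta(r/\bar r)\|x\|$. Then $z'=(x',u'):=(1-\eta)z+w$ lies in $\mathcal A_{\kappa+\varepsilon}$, and $\frac12\|x\|\le\|x'\|\le\|x\|$. □

*Proof.* Since $\|w/\eta\|\le r$, the pair $z'$ is a convex combination of two points of $\mathcal Z$. The bounds on $\|x'\|$ follow from $\|w\|\le\eta\|x\|$ and $\eta\le\frac14$.

The function $\phi(z)=|u-u_{\rm MPC}(x)|-\kappa\omega(x)$ is $(1+g)$-Lipschitz, and $\|z'-z\|\le\eta(1+g)\|x\|$ by (5). As $\phi(z)\le0$,
$$\phi(z')\le2\eta(1+g)^2\|x'\|\le\varepsilon\,\omega(x').\qquad\blacksquare$$

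**Lemma A.3 (Recurrence).** Let $\kappa\le\bar\kappa$, and let a $\kappa$-path of length $k\ge t_0+nN_1N_2$ stall. Then there are indices $i\ge t_0$ and $j\in[i+n,k]$, and a number $s\ge1$, with
$$\|x_j-sx_i\|\le2\delta\|x_j\|,\qquad s\|x_i\|\le2\|x_j\|. \tag{7}$$
If $s>1$, then also $\|x_t\|\le r$ for all $t\le j$. □

*Proof.* All states of a stalling path are nonzero. Partition the unit sphere into at most $N_1$ cells of diameter at most $\delta$.

*Case 1: $\max_t\|x_t\|\ge(\bar r/r)\Lambda\|x_0\|$.* Then $\Lambda\|x_0\|\le r$. For $l=0,\dots,N_1$, let $\tau_l$ be the first time at which $\|x_t\|\ge g^{t_0+ln}\|x_0\|$. These times exist. By (5), $\tau_0\ge t_0$ and $\|x_{\tau_l}\|<g^{t_0+ln+1}\|x_0\|$.

It follows that $\|x_{\tau_{l+1}}\|>g^{n-1}\|x_{\tau_l}\|$, and so $\tau_{l+1}-\tau_l\ge n$. All states up to time $\tau_{N_1}$ have norm at most $\Lambda\|x_0\|\le r$. Two of these $N_1+1$ times, say $i<j$, have directions in the same cell. Then (7) holds with $s=\|x_j\|/\|x_i\|>1$.

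*Case 2: otherwise.* All ratios $\|x_t\|/\|x_0\|$ lie in $(\rho,\Lambda\bar r/r)$. Cover this range by $N_2$ intervals whose endpoints have ratio $1+\delta$. Among the times $t_0+ln$, $l=0,\dots,N_1N_2$, two share both a cell and an interval. Call them $i<j$. The directions of $x_i$ and $x_j$ differ by at most $\delta$, and their norms by at most $\delta\|x_j\|$. So (7) holds with $s=1$. ■

### B. Proof of Lemma III.3

For $\kappa\ge\bar\kappa$, the constant path at $(x_{\rm e},u_{\rm e})$ stalls. Hence $\kappa<\bar\kappa$, and (5) applies. In particular, a trajectory that reaches the origin stays there.

Consider a trajectory from $x_0\in\mathcal X_0\setminus\{0\}$. No path of length less than $k$ escapes, so the trajectory stays in $\mathcal X$ up to time $k$. It does not stall, so $\|x_t\|\le\rho\|x_0\|$ for some $t\in[1,k]$. By the choice of $\rho$, this state lies in $\mathcal X_0$, and we can repeat the argument from it.

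The trajectory thus stays in $\mathcal X$ forever. Using (5) between the restarts gives $\|x_t\|\le g^k\rho^{\lfloor t/k\rfloor}\|x_0\|$. Only the inclusion $(x_t,u_t)\in\mathcal A_\kappa$ was used. ■

### C. Proof of Lemma III.4

Suppose first that some $\kappa$-path escapes, and take a shortest one. Its states are distinct, since a loop could be deleted. By Lemma A.1, some $\kappa$-accurate network reproduces its inputs at these states. This network fails.

Otherwise, a $\kappa$-path of length $k$ stalls. By (6), Lemma A.3 provides $i$, $j$ and $s$.

*Step 1: closing the path.* The gap $sx_i-x_j$ need not be reachable, so we first subtract a decaying solution. Let $h_t:=(\bar A^tx_0,K\bar A^tx_0)$, which solves (1). Stalling and the choice of $t_0$ give
$$\|h_t\|\le\delta\rho\|x_0\|\le\delta\|x_{t'}\|\qquad\text{for all }t\ge t_0,\ t'\le k. \tag{8}$$
The solution $z_t-h_t$ starts at the origin. Its states $\xi_t:=x_t-\bar A^tx_0$ therefore lie in $\mathcal R$, and so does $w:=s\xi_i-\xi_j$. By (7) and (8),
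$$\|w\|\le2\delta\|x_j\|+s\delta\|x_i\|+\delta\|x_j\|\le5\delta\|x_j\|.$$

Let the pairs $\Delta_t$, $j-n\le t<j$, steer the state from the origin at time $j-n$ to $w$ at time $j$, with $\|\Delta_t\|\le c_1\|w\|$. Put $\Delta_t=0$ for earlier $t$. By (5), $\|x_j\|\le g^n\|x_t\|$ for $j-n\le t<j$. Hence $\|\Delta_t\|\le5c_1g^n\delta\|x_t\|$ for all $t<j$. Define
$$\hat z_t:=(1-\eta)(z_t-h_t+\Delta_t),\qquad i\le t<j.$$
This sequence solves (1). It starts at the state $(1-\eta)\xi_i$, and its last pair leads to $(1-\eta)(\xi_j+w)=s(1-\eta)\xi_i$.

Moreover, $\|\hat z_t-(1-\eta)z_t\|\le(1+5c_1g^n)\delta\|x_t\|$. The choice of $\delta$ and Lemma A.2 give, for $i\le t<j$ and any pair $z=(x,u)$,
$$\|z-\hat z_t\|\le\delta\|x_t\|\ \Longrightarrow\ z\in\mathcal A_{\kappa+\varepsilon}\ \text{ and }\ \tfrac12\|x_t\|\le\|x\|\le\|x_t\|. \tag{9}$$

*Step 2: the case $s=1$.* Extend $\hat z_t$ periodically to all $t\ge i$. Let $P$ be its finite set of states, so that $0\notin P$ by (9). Set
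$$z'_t:=\begin{cases}(1-\eta)z_t,&t<i,\\ \hat z_t+(1-\eta)h_t,&t\ge i.\end{cases}$$
The state at time $i$ is $(1-\eta)x_i$, so this sequence solves (1). It starts in $\mathcal X_0$ by convexity. It lies in $\mathcal A_{\kappa+\varepsilon}$ by Lemma A.2 for $t<i$, and by (8) and (9) for $t\ge i$. Its states converge to $P$.

For each $y\in P$, choose $v(y)$ such that $(y,v(y))$ is one of the pairs $\hat z_t$. Then $Ay+Bv(y)\in P$. Choose $T\ge1$ with $\|\bar A^T\|\le1$, and let
$$\mathcal Y:=\{y':\ \|\bar A^ty'\|\le\mu\ \text{ for }0\le t<T\}.$$
This polytope is an $\bar A$-invariant neighbourhood of the origin. For small $\mu>0$, the sets $y+\mathcal Y$, $y\in P$, are disjoint. By (9), for small $\mu$ the feedback
$$y+y'\mapsto v(y)+Ky',\qquad y\in P,\ y'\in\mathcal Y,$$
also has its graph in $\mathcal A_{\kappa+\varepsilon}$. It sends the state $y+y'$ to $Ay+Bv(y)+\bar Ay'$. So it leaves $\mathcal W:=P+\mathcal Y$ invariant, and every trajectory in $\mathcal W$ converges to a periodic orbit in $P$.

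The sequence $z'_t$ shows that some $(\kappa+\varepsilon)$-path has its last state in $\mathcal W$. Take a shortest one. Its earlier states are distinct and lie outside $\mathcal W$. Prescribe its inputs at these states, and the feedback above on $\mathcal W$. Lemma A.1 gives a $(\kappa+\varepsilon)$-accurate network with a trajectory from $\mathcal X_0$ that converges to a nonzero periodic orbit.

*Step 3: the case $s>1$.* By Lemma A.3 and (9), the states of $\hat z_t$ are nonzero and have norm at most $r$. The pairs $\hat z_t$ therefore lie in the cone
$$\mathcal C:=\{(y,v):\ y\ne0,\ |v-Ky|\le(\kappa+\varepsilon)\,\omega_0(y)\}.$$
Call a solution $(y_t,v_t)\in\mathcal C$, $0\le t<l$, of (1) a *cycle with factor $s'$* if its last pair leads to $s'y_0$. Step 1 produced a cycle with factor greater than one. Take a shortest such cycle.

Its states lie on distinct rays. Indeed, suppose that $y_b=\gamma y_a$ with $0\le a<b<l$ and $\gamma>0$. The pairs $a,\dots,b-1$ form a cycle with factor $\gamma$. The pairs $0,\dots,a-1$, followed by the pairs $b,\dots,l-1$ divided by $\gamma$, form a cycle with factor $s'/\gamma$. Both are shorter, and one of the two factors exceeds one, a contradiction.

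Rescale the cycle so that all its pairs have norm at most $r$. Prescribe $\tau y_t\mapsto\tau v_t$ for $\tau\in[0,1]$. The segments meet only at the origin, so this map is well defined. Its graph lies in $\mathcal A_{\kappa+\varepsilon}$ by the choice of $r$. Extend it by Lemma A.1.

For every integer $\nu\ge1$, the closed-loop trajectory from $(s')^{-\nu}y_0$ reaches $y_0$ after $\nu l$ steps. The origin is therefore unstable. ■

### D. Proof of Theorem III.5

Lemma A.1, applied to $x_{\rm e}\mapsto u_{\rm e}$, gives a $\bar\kappa$-accurate network that fails. Hence $\kappa^\star\le\bar\kappa$.

1) A violation of the test would give, by Lemma III.4, a failing network at the level $\kappa+\varepsilon<\kappa^\star$. This is impossible. Also, $\mathsf T(0,k)$ holds for large $k$ by Standing Assumption III.1. Together with Lemma III.3, these facts prove the formula for $\kappa^\star$.

2) For $\kappa\ge\bar\kappa$, use the network just constructed. Otherwise choose $\kappa'\in(\kappa^\star,\kappa)$. By Lemma III.3, $\mathsf T(\kappa',k)$ is violated for every $k$. Apply Lemma III.4 at the level $\kappa'$ with $\varepsilon=\min\{1,\kappa-\kappa'\}$.

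3) Enumerating the pieces of $u_{\rm MPC}$ and $\omega$ gives valid rational values of $g$, $r$ and $\underline\omega$. A power of $\bar A$ with norm at most $\frac12$ gives $c_0$ and $\lambda_0$. A right inverse of the reachability matrix on its range gives $c_1$. So $C$ in (6) is computable.

Let $k=\lceil C\varepsilon^{-2n}\rceil$ and $\kappa\in[0,\bar\kappa]$. If $\mathsf T(\kappa,k)$ holds, then $\kappa^\star\ge\kappa$. If it is violated, then $\kappa^\star\le\kappa+\varepsilon$. Bisection from $[\kappa_-,\kappa_+]=[0,\bar\kappa]$ thus maintains $\kappa_-\le\kappa^\star\le\kappa_++\varepsilon$. We stop when $\kappa_+-\kappa_-\le\varepsilon$.

A $\kappa$-path of length at most $k$ is described by at most $k+1$ copies of the models of $u_{\rm MPC}$ and $\omega$, together with linear constraints. Stalling adds models of the norms $\|x_t\|$ and strict linear inequalities. Escape at a given time through a given facet of $\mathcal X$ adds one strict inequality. Lemma IV.1(ii) decides each of these $O(k)$ systems with at most $(k+1)(p+q_\omega+2n)$ binary variables.

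4) No path can escape. Let $\bar x_t$ be the MPC trajectory from $x_0$, and choose $k$ such that $\|\bar x_k\|\le\frac\rho2\|x_0\|$ for all $x_0\in\mathcal X$. Let $\ell_f$ be the Lipschitz constant of the MPC closed-loop map. For $\kappa\le\bar\kappa$, every $\kappa$-path satisfies
$$\|x_{t+1}-\bar x_{t+1}\|\le\ell_f\|x_t-\bar x_t\|+\kappa\|B\|\,\mathcal L(\omega,\mathcal X)\,g^t\|x_0\|.$$
For small $\kappa>0$, this gives $\|x_k-\bar x_k\|\le\frac\rho2\|x_0\|$. So no path stalls, and $\mathsf T(\kappa,k)$ holds. ■

### E. Proof of Proposition III.6

Consider a directed graph on $\{\pm1\}^m$ whose edges are recognized by a Boolean circuit. Deciding whether it has a cycle is PSPACE-hard. To see this, take the configuration graph of a polynomial-space machine with a step counter, and join the accepting configurations to the initial one.

Let $x=(x',x'')\in\mathbb R^{2m}$ and $x^+=(x'',u)$. Take $\mathcal X=\mathcal X_0=[-1,1]^{2m}$, $\mathcal Z=\mathcal X\times[-1,1]^m$ and the ∞-norm on inputs. Horizon one and identity weights give $u_{\rm MPC}=0$. Since $A^2=0$, the standing assumptions hold.

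Clip the entries of $2x$ to $[-1,1]$ and feed them to the circuit. Read AND as minimum, OR as maximum and NOT as negation, with $1$ for true. Call the output $\psi(x)$, and put
$$\chi(x):=\max\Big\{0,\ \min\big\{\psi(x),\ \min_i(2|x^{(i)}|-1)\big\}\Big\},\qquad\omega(x):=\max\Big\{\chi(x),\frac{\|x\|}{2\Gamma}\Big\}.$$
This weight is a ReLU network of polynomial size. It equals $1$ at every edge of the graph. If $\chi(x)>0$, then all entries of $x$ exceed $\frac12$ in modulus, and the sign vector of $x$ is an edge.

Suppose that the graph has a simple cycle $(v_t)$. The states $(v_t,v_{t+1})$ within one period are distinct, and with the inputs $v_{t+2}$ they lie in $\mathcal A_1$. Lemma A.1 gives a 1-accurate network with a nonzero periodic orbit. Hence $\kappa^\star\le1$.

Suppose instead that the graph is acyclic, and take any $\Gamma$-accurate network. Its trajectories stay in $\mathcal X$. If $\chi(x_t)=0$, then $|u_t|\le\frac12\|x_t\|\le\frac12$, and so $\chi(x_{t+1})=0$. From that time on, the norm of the state is nonincreasing and at least halves every two steps.

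While $\chi(x_t)>0$, the sign vectors are consecutive edges of a walk. This initial phase therefore lasts fewer than $2^m$ steps. If it occurs at all, then $\|x_t\|\le1<2\|x_0\|$ for every $t$. The network is thus reliable, and $\kappa^\star\ge\Gamma$. ■
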